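# Identifiable Probabilistic Domain Translation Without Auxiliary Variables: An Implicit Diversification Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised domain translation (UDT) learns a translator from unpaired data by matching distributions. Shrestha and Fu (2024) studied its identifiability for bijective translators and data carrying auxiliary labels. They left open what happens when the translator is probabilistic, and what happens when there are no labels. This paper answers both questions at once for generic source distributions.

We give an arbitrary source density an arbitrarily small random multiscale perturbation. Almost surely, the following then holds for every smooth generator $y=G(x,s)$ that satisfies a mild rank regularity condition. The conditional law of $y$ given $x$ is determined by the two marginals, among all smooth generators and all neural networks, *if and only if* the law of $(x,y)$ is singular with respect to the product of its marginals. Neither invertibility nor a content-style decomposition is needed. When the condition fails, no finite number of labeled sub-domains restores identifiability. Under a uniform version of the condition, plain distribution matching learns the translator from $n$ unpaired samples at a rate that approaches $n^{-1/2}$ as the smoothness grows. The proofs rest on one principle: a translator of limited complexity that matches a random mixture also matches almost all of its hidden components.

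## 1 Introduction

A domain translator turns a sample $x$ from one domain into a sample $y$ from another. In UDT the translator must be learned from the distributions of $x$ and $y$ alone. The standard method, popularized by CycleGAN (Zhu et al., 2017), searches for a translator whose outputs have the target distribution. This criterion has spurious solutions, because any solution can be composed with a measure-preserving automorphism (MPA) of the source (Moriakov et al., 2020).

Shrestha and Fu (2024) proposed *diversified distribution matching* as a remedy. An auxiliary label, such as hair color, splits both domains into sub-domains, and one translator must match all of them. They derived identifiability of a bijective translator from a diversity condition on these sub-domains.

**Challenge - Probabilistic Translators and Missing Labels.** Most translation tasks are not bijective. Many shoes have the same outline, and one face can be drawn as many cartoons. Practical systems therefore use generators $y=G(x,s)$ with a random style $s$ (Huang et al., 2018; Almahairi et al., 2018). Shrestha and Fu close their paper with two open directions: a theory for such translators, and guarantees that do not need auxiliary variables.

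The combination looks hopeless at first. The unknown is a conditional law, which depends on both $x$ and $y$, while the data are two marginals. Moreover, eliminating MPAs is no longer enough. Many inputs can produce the same output, so errors made at different inputs can cancel.

**Contributions.** We show that the problem has a sharp answer.

- **Implicit diversification.** Suppose the source is a mixture of many *unlabeled* sub-domains with random proportions. Then matching the mixture matches all but a few of the sub-domains. The number of exceptions is bounded by the metric entropy of the translator class times the overlap of the true outputs (Theorem 1).
- **A necessary and sufficient condition.** For a generic source, a smooth regular translator is identifiable exactly when a true pair $(x,y)$ can be told from an independent pair without error (Theorem 2). This is a rank condition on the Jacobian of $G$. If it fails, auxiliary variables with finitely many values do not help (Proposition 1).
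- **Robustness and sample complexity.** For sufficiently smooth generators, the translation error is bounded almost linearly by the matching error. This gives a nearly parametric rate from unpaired samples (Theorem 3).

**Notation.** Let $\mathcal X=[0,1]^d$ and $\mathcal Y=\mathbb R^D$. We write $\mu(f)=\int f\,d\mu$, and $\|f\|_{C^k}$ is the largest sup norm of a partial derivative of order at most $k$. Fix an integer $\ell\ge1$. The discrepancy seen by $C^\ell$ discriminators is
$$\|\mu\|=\sup\{\mu(f):\|f\|_{C^\ell}\le1\}.$$
The set of closed dyadic subcubes of $\mathcal X$ with side $t\in\{1/2,1/4,\dots\}$ is $\mathcal D_t$.

## 2 Preliminaries

A *translator* is a Markov kernel $K(\cdot|x)$ from $\mathcal X$ to $\mathcal Y$. Its output on a measure $\nu$ is $K\nu=\int K(\cdot|x)\,\nu(dx)$.

A *generator* is a continuous map $G:\mathcal X\times[0,1]^m\to\mathcal Y$, with any style dimension $m\ge0$. It defines the translator $K_G$, where $K_G(\cdot|x)$ is the law of $G(x,s)$ for uniform $s$. A generator is *smooth* if it extends to a $C^\infty$ map on $\mathbb R^{d+m}$. Different generators can define the same translator, and it is the translator that we want to identify.

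**Assumption 1.** There is a ground-truth translator $K^\star$ with $P_y=K^\star P_x$. If an auxiliary variable $u\in\{u_1,\dots,u_I\}$ is observed, then $P_{y|u_i}=K^\star P_{x|u_i}$ for every $i$.

**Distribution Matching.** Given a class $\mathcal K$ of translators, diversified distribution matching looks for $K\in\mathcal K$ with
$$KP_{x|u_i}=P_{y|u_i},\qquad i=1,\dots,I.\tag{1}$$
The case $I=1$ is plain distribution matching, $KP_x=P_y$. We use no cycle-consistency constraint.

**Definition 1 (Identifiability).** $K^\star$ is *identifiable in $\mathcal K$* if every solution $K\in\mathcal K$ of (1) satisfies $K(\cdot|x)=K^\star(\cdot|x)$ for Lebesgue-a.e. $x$.

Some restriction on $\mathcal K$ is needed. For $I=1$, the translator that ignores $x$ and samples from $P_y$ always solves (1).

**An Obstruction Beyond MPA.** Probabilistic translators have an ambiguity that neither smoothness nor labels can remove. We describe it for the following generators.

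**Definition 2 (Regular generator).** $G$ is *regular* if there is an open subset of $(0,1)^{d+m}$ of full measure on which $G$ is $C^\infty$, the Jacobian $DG$ is nonzero, and the ranks of $DG$ and of its style block $D_sG$ are locally constant.

Nonconstant real-analytic generators are regular. So are ReLU networks that are not constant on any open set. The decisive property is
$$\operatorname{rank}DG>\operatorname{rank}D_sG\quad\text{a.e.}\tag{$\star$}$$
It says that the input can move the output in some direction in which the style cannot.

**Proposition 1.** *Let $G^\star$ be regular and violate $(\star)$. For any finitely many distributions $P_{x|u_i}$, there is a generator $G$ such that $K_G$ solves (1) but differs from $K_{G^\star}$ on a nonempty open set of inputs. If $G^\star$ is smooth, so is $G$.*

We will show that, for smooth regular generators and generic sources, this is the only obstruction.

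## 3 Identifiable UDT via Implicit Diversification

**Intuition - Sub-Domains Need Not Be Labeled.** Suppose the source has two sub-domains whose true outputs are disjoint. A translator that exchanges their outputs matches the target only if the two sub-domains have equal proportions. A flexible translator can repair such a mismatch by tuning a parameter. To mistranslate very many sub-domains, however, it must satisfy very many equations in the proportions, and a class of limited complexity cannot do so.

For a probabilistic translator the outputs of different sub-domains overlap, so these equations are dependent. The next result shows that an overlap of $R$ reduces the number of independent equations by a factor of only $O(R)$.

**Hidden Sub-Domains.** Fix probability measures $\nu_1,\dots,\nu_M$ on $\mathcal X$, which the learner does not know. Let $P_{x|u_i}$ be the normalization of
$$\widetilde P_i=B_i+\sum_{j=1}^M\xi_{ij}\nu_j.\tag{2}$$
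The weights $\xi_{ij}\ge0$ are independent and have densities bounded by $1/\sigma$, where $0<\sigma\le1$. The nonnegative measures $B_i$ are jointly independent of the weights, and $0<\widetilde P_i(\mathcal X)\le2$.

Put $\varrho(K,K')=\sup_x\|K(\cdot|x)-K'(\cdot|x)\|$. Let $H(\mathcal K,\varepsilon)$ be the logarithm of the smallest size of an $\varepsilon$-net of translators for $\mathcal K$ in this metric. Closed sets $Z_1,\dots,Z_M\subseteq\mathcal Y$ have *overlap at most $R\ge1$ at scale $t$* if every point is within distance $t$ of at most $R$ of them.

**Theorem 1 (Implicit Diversification).** *There is a constant $C_1=C_1(\ell,D)$ with the following property. Fix $\mathcal K$, $\varepsilon>0$, $0<t\le1$ and an integer $N\ge1$. With probability at least $1-\exp(2H(\mathcal K,\varepsilon)-NI)$, the statement below holds simultaneously for all $K,K^\star\in\mathcal K$ and all closed sets $Z_j$.*

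*If $\max_i\|(K-K^\star)P_{x|u_i}\|\le\varepsilon$ and the $Z_j$ have overlap at most $R$ at scale $t$, then*
$$\|K\nu_j-K^\star\nu_j\|\le8\,(K^\star\nu_j)(\mathcal Y\setminus Z_j)+\frac{C_1\varepsilon}{\sigma t^\ell}\tag{3}$$
*for all but at most $C_1RN$ indices $j$.*

The number of exceptions is thus of order $R(1+H/I)$, however large $M$ is. Observed labels divide the entropy $H$ by $I$. When $RH\ll M$, the exceptions are already a small fraction for $I=1$, and we take $I=1$ from now on.

**Source Model and Translator Class.** For exact identification we let the source have hidden sub-domains at every scale. Fix a $C^\infty$ probability density $b$ on $\mathbb R^d$ that is positive on $(0,1)^d$ and zero elsewhere. For a dyadic cube $Q$, let $\nu_Q$ be the probability measure obtained by rescaling $b$ to $Q$.

**Assumption 2.** Let $P_0$ be any probability measure on $\mathcal X$ with a density. Let $\alpha>0$ and $0<a\le\min(1,2^\alpha-1)$. The source $P_x$ is the normalization of
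$$P_0+a\sum_t t^{\alpha}\sum_{Q\in\mathcal D_t}t^dU_Q\,\nu_Q,\tag{4}$$
where the $U_Q$ are independent and uniform on $[0,1]$.

The added density has $C^k$ norm $O(a)$ for every integer $k<\alpha$. It can therefore be made arbitrarily small and arbitrarily many times differentiable.

**Definition 3 (Tame class).** $\mathcal K$ is *tame* if, for every $\eta>0$, it is a countable union of classes $\mathcal K_0$ with $H(\mathcal K_0,\varepsilon)=O(\varepsilon^{-\eta})$ as $\varepsilon\to0$.

**Fact 1.** *The translators defined by all smooth generators and by all feedforward networks with a fixed Lipschitz activation form one tame class. No bound on the style dimension, depth, width or weights is required.*

*Proof.* We have $\varrho(K_G,K_{G'})\le\sqrt D\,\|G-G'\|_\infty$. A ball of $C^\beta([0,1]^{d+m})$ has entropy $O(\varepsilon^{-(d+m)/\beta})$ by (F1) in Appendix A. For each $m$, choose an integer $\beta\ge(d+m)/\eta$ and take the balls of integer radius. A network with a fixed architecture and bounded weights is Lipschitz in its weights, so these networks have entropy $O(\log(1/\varepsilon))$. There are countably many architectures and integer weight bounds. ∎

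**Identifiability Characterization.** It remains to control the overlap.

**Definition 4 (Thinness).** Let $0<c\le d$ and $A\ge1$. A compact set $E\subseteq\mathcal X\times\mathcal Y$ is *$c$-thin with constant $A$* if, for every $y$ and every dyadic $t$, at most $At^{c-d}$ cubes $Q\in\mathcal D_t$ satisfy
$$E\cap\big(Q\times\{y':|y'-y|\le t\}\big)\ne\emptyset.$$
A translator $K$ is *thin* if the measure $K(dy|x)\,dx$ gives mass arbitrarily close to one to such sets, where $c$ and $A$ may depend on the set.

The exponent $c$ counts the exact constraints that link $x$ and $y$.

**Lemma 1.**
*(a) Let $G$ be smooth. Suppose that, on a neighborhood of $[0,1]^{d+m}$, $\operatorname{rank}D_sG$ is constant and $\operatorname{rank}DG\ge\operatorname{rank}D_sG+c$ for an integer $c\ge1$. Then the set of all pairs $(x,G(x,s))$ is $c$-thin.*

*(b) Let $G$ be regular and let $P_x$ have an a.e. positive density. Then $(\star)$ holds if and only if the joint law $P_{x,y}$ is singular with respect to $P_x\otimes P_y$. In that case $K_G$ is thin.*

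**Theorem 2 (Identifiability).** *Let $\mathcal K$ be a fixed tame class and let Assumption 2 hold. With probability one, $P_x$ has the following properties.*

*(a) Every thin $K^\star\in\mathcal K$ is identifiable in $\mathcal K$ from the single pair $(P_x,P_y)$.*

*(b) Suppose $\mathcal K$ contains the translators of all smooth generators. For every smooth regular $G^\star$, the following are equivalent:*

1. *$K_{G^\star}$ is identifiable in $\mathcal K$ from $(P_x,P_y)$;*
2. *$G^\star$ satisfies $(\star)$;*
3. *$P_{x,y}$ is singular with respect to $P_x\otimes P_y$.*

A single null set serves for all translators, so both the ground truth and its competitors may be chosen after seeing $P_x$. The competitors need not satisfy any rank or thinness condition. Nontrivial MPAs of $P_x$ can still exist, but the theorem implies that none of them is smooth or a finite network.

If $\mathcal K$ contains only networks, part (a) remains true when $t^\alpha$ in (4) is replaced by $\exp(-\log^2t)$. The perturbation is then $C^\infty$.

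**Towards Robust and Finite-Sample Identifiability.** In practice the distributions are matched only approximately, and the true translator may contain a little noise in every direction. For an integer $k\ge\ell$, we measure the translation error at the worst input:
$$\operatorname{err}_k(K,K')=\sup_{x\in\mathcal X}\ \sup_{\|f\|_{C^k}\le1}\big|K(f|x)-K'(f|x)\big|.$$
For bounded outputs this controls every conditional moment. For deterministic maps it controls $\sup_x|G(x)-G'(x)|$.

**Theorem 3 (Robust Identifiability).** *Let Assumption 2 hold. Fix $c$, $A$, $m$, an integer $k\ge\ell$ and an integer $\beta$ with*
$$\beta>\frac{(d+m)k}{d\,\vartheta},\qquad\text{where}\quad\vartheta=\frac{ck}{ck+2d(\alpha+d+\ell)}.$$
*Let $\mathcal G$ be a ball in $C^\beta([0,1]^{d+m};\mathbb R^D)$. With probability one there is $C<\infty$ such that the following holds.*

*Let $G_0\in\mathcal G$ have all its pairs $(x,G_0(x,s))$ in a $c$-thin set with constant $A$. Let $K^\star$ be any translator, and put $r=\varrho(K^\star,K_{G_0})$. Then*
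$$\operatorname{err}_k(K_G,K^\star)\le C\big(r+\|K_GP_x-P_y\|\big)^{\vartheta}\qquad\text{for all }G\in\mathcal G.\tag{5}$$

*Suppose also that $\ell>\max(d,D)/2$ and that $P_y$ is supported in a fixed ball. Let $\widehat P_x,\widehat P_y$ be the empirical measures of $n$ i.i.d. samples from each domain. Let $\widehat G$ be an estimator that minimizes $\|K_G\widehat P_x-\widehat P_y\|$ over $\mathcal G$ to within $n^{-1/2}$. Then, with the expectation taken over the samples,*
$$\mathbb E\operatorname{err}_k(K_{\widehat G},K^\star)\le C\big(r+n^{-1/2}\big)^{\vartheta}.\tag{6}$$

Since $\vartheta\to1$ as $k\to\infty$, the rate for $r=0$ is $n^{-1/2+\zeta}$ for any $\zeta>0$, once the generators and test functions are smooth enough. This holds in every dimension. Paired samples cannot beat $n^{-1/2}$ in general, because for $G(x,s)=(x,g(s))$ the task includes estimating the mean of an unknown distribution.

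## 4 Related Works

Besides Shrestha and Fu (2024), several works identify deterministic translators. Gulrajani and Hashimoto (2022) treat linear maps. Botvinick-Greenhouse and Yang (2026) show that more than $2d+1$ generic densities determine a diffeomorphism. Shrestha et al. (2026) combine a structural condition on an invertible map with one aligned pair. Content-style methods (Xie et al., 2023; Shrestha and Fu, 2025; Timilsina et al., 2024) allow random styles, but they assume an invertible latent model together with conditions on domain variability or on the Jacobian. We know of no earlier necessary and sufficient condition for general smooth probabilistic translators.

The closest earlier idea is the simplicity hypothesis of Galanti, Wolf and Benaim (2018). They predicted that one-directional distribution matching finds the right map when the network is small enough. Theorems 1 and 2 prove a generic form of this prediction, and they cover many-to-many translators.

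Our proofs borrow several tools. Playing metric entropy against a small-ball probability is the method of probabilistic embedding theorems (Sauer et al., 1991; Hunt and Kaloshin, 1999). Assumption 2 is in the spirit of smoothed analysis (Spielman and Teng, 2004). Recovery of a structured object from one random probe appears in matrix probing (Chiu and Demanet, 2012), in inverse wave problems (Helin et al., 2014) and for deformed random fields (Anderes and Chatterjee, 2009). The random selection in Lemma A.2 is a standard step in restricted invertibility (Bourgain and Tzafriri, 1987). What we add is the use of positivity and bounded overlap to extract many independent equations from two arbitrary Markov kernels.

## 5 Worked Examples

In these examples the maps are smooth and the source satisfies Assumption 2.

**Shoes to Edges.** For a deterministic translator, $\operatorname{rank}D_sG=0$. Every regular deterministic translator is therefore identifiable, even if it discards all but one dimension of its input.

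**Photos to Cartoons.** Let $G(x,s)=h(\kappa(x),s)$, where the content map $\kappa$ is a submersion into $\mathbb R^c$ and the renderer $h$ is an immersion. The two ranks are $c+m$ and $m$. Theorems 2 and 3 apply, and the learner needs to know neither $\kappa$ nor $c$.

**Translation Without Shared Content.** Let $d=D=2$ and $G(x,s)=x+\rho(\cos2\pi s,\sin2\pi s)$ with $\rho>0$. Any two nearby inputs share a possible output, so no nonconstant continuous function of $x$ equals a continuous function of $y$. The ranks are nevertheless $2$ and $1$, and the translator is identifiable.

**Full-Dimensional Noise.** Let $G(x,s)=x+\rho s$ with $s\in[0,1]^d$. Both ranks equal $d$. This translator is not identifiable for any $\rho>0$ and any finite $I$. Theorem 3 with $G_0(x,s)=x$ still shows that every exact solution in $\mathcal G$ has error $O(\rho^\vartheta)$.

## 6 Conclusion

For generic sources, plain distribution matching is already diversified over the hidden sub-domains of the data. This identifies a smooth regular probabilistic translator precisely when its input and output obey at least one exact local constraint almost everywhere. The same mechanism gives almost linear stability and a nearly parametric rate.

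**Limitations.** The results hold for almost every source in the model (4), and they do not hold for every source. The uniform density, for example, has smooth MPAs. We do not claim that the smoothness requirement in Theorem 3 is sharp, and its constant depends on the source and may be large. The results concern global solutions of the matching problem and say nothing about how to compute them.

---

# Supplementary Material

## A Preliminaries

### A.1 Notation

For $0<t\le1$, put
$$|f|_t=\max_{|\gamma|\le\ell}t^{|\gamma|}\|\partial^\gamma f\|_\infty,\qquad\|\mu\|_t=\sup\{\mu(f):|f|_t\le1\}.$$
Then $\|\mu\|\le\|\mu\|_t\le t^{-\ell}\|\mu\|$. A difference of two probability measures has $\|\cdot\|_t\le2$. For every probability measure $\nu$ we have $\|(K-K')\nu\|\le\varrho(K,K')$. The closed $t$-neighborhood of a set $Z$ is $Z^t$.

### A.2 Standard Facts

**(F1)** The unit ball of $C^\beta$ on a cube in $\mathbb R^q$ has sup-norm entropy $O(\varepsilon^{-q/\beta})$. This is due to Kolmogorov and Tikhomirov; see van der Vaart and Wellner (1996, Theorem 2.7.1).

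**(F2)** Let $\ell>q/2$, let $P$ be a probability measure on a fixed cube in $\mathbb R^q$, and let $\widehat P$ be the empirical measure of $n$ i.i.d. samples. Then
$$\mathbb E\sup_{\|f\|_{C^\ell}\le1}|(\widehat P-P)(f)|\le Cn^{-1/2}.$$
This follows from (F1) and the entropy integral bound (ibid., Section 2.14).

**(F3)** Let $q$ be a polynomial of degree less than $k$ on a cube $S\subset\mathbb R^d$ of side $w$. Then $\sup_S|\nabla q|\le Cw^{-1}\sup_S|q|$, by scaling and equivalence of norms. Also, $\sup_S|q|\le C\sup_{S'}|q|$ whenever $S'\subseteq S$ has at least half the volume of $S$ (Brudnyi and Ganzburg, 1973). Here $C=C(d,k)$.

## B Proofs of Lemma 1 and Proposition 1

**Local Normal Form.** Suppose that near a point $G$ is $C^\infty$ and $D_sG$ has constant rank $\rho$. Split $y=(y',y'')$ and $s=(s',s'')$ so that $\partial y'/\partial s'$ is an invertible $\rho\times\rho$ matrix. On a small neighborhood $O$, the map $(x,s)\mapsto(x,y',s'')$ is a diffeomorphism onto an open box $U\times V\times W$.

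In these coordinates the derivative of $G$ in $(y',s'')$ has rank $\rho$, so $y''$ does not depend on $s''$. Hence
$$G=(y',\Theta(x,y')),\qquad\operatorname{rank}DG=\rho+\operatorname{rank}D_x\Theta.\tag{7}$$

**Proof of Lemma 1.** Suppose $\operatorname{rank}DG\ge\rho+c$ at the point. Then $D_x\Theta$ has an invertible $c\times c$ minor, in coordinates $x^{(1)}$ of $x=(x^{(1)},x^{(2)})$. By the inverse function theorem, on a smaller neighborhood all pairs $(x,y)=(x,G(x,s))$ satisfy
$$x^{(1)}=F(x^{(2)},y)\tag{8}$$
for a Lipschitz map $F$. If $y$ ranges over a ball of radius $t$ and $x^{(2)}$ over a dyadic cube of side $t$, then $x^{(1)}$ ranges over a set of diameter $O(t)$. Compact subsets of the graph (8) are therefore $c$-thin. Finite unions and compact subsets of $c$-thin sets are $c$-thin. Part (a) follows by compactness of $[0,1]^{d+m}$.

For (b), first assume $(\star)$. The ranks are locally constant, so the strict inequality holds throughout the open set of Definition 2. That set has compact subsets of measure arbitrarily close to one. By the preceding paragraph, their images under $(x,s)\mapsto(x,G(x,s))$ are $1$-thin. Hence $K_G$ is thin. Moreover, $P_{x,y}$ is carried by countably many graphs (8). Every $y$-section of such a graph is Lebesgue-null, so their union is $P_x\otimes P_y$-null.

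If $(\star)$ fails, there is a neighborhood $O$ on which both ranks equal some $\rho\ge1$. By (7), $D_x\Theta=0$ there, so $G=\Gamma(y')$ with $\Gamma$ injective. Consider the nonzero measure $\mathrm{Leb}_U\otimes\Gamma_\#\mathrm{Leb}_V$. By a change of variables, it is absolutely continuous with respect to $P_{x,y}$. Its two factors are then absolutely continuous with respect to $P_x$ and $P_y$, so it is also absolutely continuous with respect to $P_x\otimes P_y$. The two laws are therefore not mutually singular. ∎

**Proof of Proposition 1.** Take $O$ and $\Gamma$ as in the last paragraph. Choose:

- a nonzero $g_1\in C_c^\infty(V)$ with integral zero;
- $g_2\in C_c^\infty(W)$ with integral one, or $g_2=1$ if $m=\rho$;
- a nonzero $\varphi\in C_c^\infty(U)$ with $P_{x|u_i}(\varphi)=0$ for all $i$.

The last choice is possible because it imposes finitely many linear conditions on an infinite-dimensional space. Define
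$$w(x,s)=1+\epsilon\,\varphi(x)\,g_1(y')\,g_2(s'')\,\big|\det(\partial y'/\partial s')\big|$$
on $O$, and $w=1$ elsewhere. For small $\epsilon>0$, $w$ is smooth and positive. Changing variables shows that $w(x,\cdot)$ is a probability density on $[0,1]^m$, and that its image under $G^\star(x,\cdot)$ is
$$K(\cdot|x)=K_{G^\star}(\cdot|x)+\epsilon\,\varphi(x)\,\Gamma_\#(g_1\,dy').$$
This translator solves (1), and it differs from $K_{G^\star}$ wherever $\varphi\ne0$.

It remains to realize $K$ by a generator. The successive conditional distribution functions of $w(x,\cdot)$ form a triangular bijection of $[0,1]^m$ that sends $w(x,\cdot)$ to the uniform law. This map is smooth in $(x,s)$ up to the boundary and has positive diagonal derivatives. Its inverse $T(x,\cdot)$ is therefore smooth as well. The generator $G(x,s)=G^\star(x,T(x,s))$ satisfies $K_G=K$. ∎

## C Proofs of Theorems

### C.1 Proof of Theorem 1

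**Proof Idea:** Since translators conserve mass, an error on sub-domain $j$ is always visible near $Z_j$. Bounded overlap lets us select many such errors that barely interfere with one another. They give an invertible linear system in the random weights, which is unlikely to be satisfied.

**Lemma A.1.** *There is $C_0=C_0(\ell,D)\ge1$ with the following property. Let $\mu,\mu^\star$ be probability measures on $\mathcal Y$, let $Z$ be closed, and put $v=\mu-\mu^\star$ and $\lambda=\mu^\star(\mathcal Y\setminus Z)$. If $\|v\|_t>8\lambda$, there is a function $\Phi$ supported in $Z^t$ with $|\Phi|_t\le C_0$ and $v(\Phi)\ge\|v\|_t/2$.*

*Proof.* Mollify the indicator of $Z^{t/2}$ at scale $t/2$. This gives $0\le\chi\le1$, equal to one on $Z$ and supported in $Z^t$, with $|\chi|_t\le C(\ell,D)$. Choose $f$ with $|f|_t\le1$ and $v(f)\ge\frac34\|v\|_t$. Since $|f|\le1$ and $v(1)=0$,
$$v(f(1-\chi))\le\mu(1-\chi)+\mu^\star(1-\chi)=-v(\chi)+2\mu^\star(1-\chi)\le-v(\chi)+2\lambda.$$
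Thus $\Phi=(f-1)\chi$ satisfies $v(\Phi)\ge v(f)-2\lambda\ge\|v\|_t/2$. The Leibniz rule bounds $|\Phi|_t$. ∎

**Lemma A.2.** *Let $(a_{j'j})$ be a real square matrix indexed by a finite set $J$. Suppose there are $w_j>0$ and $\Lambda\ge1$ with*
$$a_{jj}\ge w_j/4,\qquad\sum_{j'}|a_{j'j}|\le\Lambda w_j\qquad(j\in J).$$
*If $|J|\ge32\Lambda N$, then some principal submatrix, indexed by a set $S$ of size $N$, has determinant at least $\prod_{j\in S}(w_j/8)$ in absolute value.*

*Proof.* Dividing column $j$ by $w_j$, we may assume $w_j=1$. Choose a uniformly random subset of $J$ of size $2N$. Call a chosen index $j$ *good* if the sum of $|a_{j'j}|$ over the other chosen indices $j'$ is at most $1/8$.

Given that $j$ is chosen, this sum has mean at most $\Lambda(2N-1)/(|J|-1)\le1/16$. By Markov's inequality, $j$ is then good with probability at least $1/2$. Some outcome therefore has $N$ good indices, and we let $S$ consist of them. By Gershgorin's theorem applied to columns, every eigenvalue of the submatrix has modulus at least $1/4-1/8$. ∎

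**Proof of Theorem 1.** Put
$$\delta=\varepsilon t^{-\ell},\qquad C_1=600C_0,\qquad\tau=C_1\delta/\sigma.$$
Fix an $\varepsilon$-net of $\mathcal K$ of size $e^H$, where $H=H(\mathcal K,\varepsilon)$. Call a difference $T$ of two net elements *spread* if there are a set $S$ of $N$ indices and functions $\Phi_j$, $j\in S$, with $|\Phi_j|_t\le C_0$ and
$$\Big|\det\big((T\nu_j)(\Phi_{j'})\big)_{j',j\in S}\Big|\ge(\tau/16)^N.\tag{9}$$
This property does not involve the random weights. For each spread $T$, fix one such choice of $S$ and $\Phi_j$.

*Step 1: spread differences are detected.* Let $T$ be spread. Condition on all $B_i$ and on all $\xi_{ij}$ with $j\notin S$. The vector $((T\widetilde P_i)(\Phi_{j'}))_{j'\in S}$ is an affine function of $(\xi_{ij})_{j\in S}$, whose linear part is the matrix in (9). If $\|T\widetilde P_i\|_t\le6\delta$, this vector lies in a fixed cube of side $12C_0\delta$. The probability of this is at most
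$$\sigma^{-N}(12C_0\delta)^N(16/\tau)^N=(192/600)^N\le e^{-N}.$$
The weights for different $i$ are independent, and there are at most $e^{2H}$ differences. Hence, with probability at least $1-e^{2H-NI}$,
$$\max_i\|T\widetilde P_i\|_t>6\delta\quad\text{for every spread }T.\tag{10}$$

*Step 2: many errors produce a spread difference.* Assume (10), and let $K,K^\star,Z_j$ satisfy the hypotheses of the theorem. Put $v_j=(K-K^\star)\nu_j$, and let $J$ be the set of indices that violate (3). Suppose, for a contradiction, that $|J|\ge32C_0RN$.

For $j\in J$ we have $\|v_j\|_t>8(K^\star\nu_j)(\mathcal Y\setminus Z_j)+\tau$. Lemma A.1 gives $\Phi_j$ supported in $Z_j^t$, with $|\Phi_j|_t\le C_0$ and $v_j(\Phi_j)\ge\|v_j\|_t/2$.

Let $T$ be the difference of net elements within $\varepsilon$ of $K$ and $K^\star$, and put $w_j=\|T\nu_j\|_t$. We have $\|T\nu_j-v_j\|_t\le2\delta$, while $\|v_j\|_t>\tau\ge600C_0\delta$. Therefore
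$$\tau/2\le w_j\le\tfrac32\|v_j\|_t,\qquad(T\nu_j)(\Phi_j)\ge\tfrac12\|v_j\|_t-2C_0\delta\ge w_j/4.$$

Every point lies in at most $R$ of the supports, so $|\sum_{j'\in J}\pm\Phi_{j'}|_t\le C_0R$ for every choice of signs. It follows that
$$\sum_{j'\in J}|(T\nu_j)(\Phi_{j'})|\le C_0R\,w_j.$$
Lemma A.2 with $\Lambda=C_0R$ now shows that $T$ is spread.

On the other hand, $\|TP_{x|u_i}\|\le3\varepsilon$ and $\widetilde P_i$ has mass at most $2$. Thus $\|T\widetilde P_i\|_t\le6\delta$ for all $i$, which contradicts (10). Hence $|J|<32C_0RN\le C_1RN$. ∎

### C.2 Proof of Theorem 2

Put $\omega=\alpha+d+\ell$. We first apply Theorem 1 at every scale.

**Lemma A.3.** *Let Assumption 2 hold. Let $H(\mathcal K_0,\varepsilon)=O(\varepsilon^{-\eta})$, and let $L,\gamma>0$ satisfy $\eta L<\gamma$. Almost surely there is $t_0>0$ such that the following holds for all dyadic $t\le t_0$.*

*Suppose $K,K^\star\in\mathcal K_0$ satisfy $\|(K-K^\star)P_x\|\le t^L$, and let $E$ be $c$-thin with constant $A$. Then all $Q\in\mathcal D_t$, except a fraction at most $2C_1At^{c-\gamma}$, satisfy*
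$$\|(K-K^\star)\nu_Q\|\le8\lambda_Q+C_1a^{-1}t^{L-\omega},$$
*where $\lambda_Q=\int K^\star(\{y:(x,y)\notin E\}\,|\,x)\,\nu_Q(dx)$.*

*Proof.* At scale $t$, the measure (4) has the form (2), with weights $\xi_Q=at^{\alpha+d}U_Q$ and $\sigma=at^{\alpha+d}$. The measure $B_1$ collects $P_0$ and the other scales. The total mass lies in $[1,2]$ by the bound on $a$.

Apply Theorem 1 with $I=1$, $\varepsilon=t^L$ and $N=\lceil t^{-\gamma}\rceil$. The failure probability is at most $\exp(O(t^{-\eta L})-t^{-\gamma})$, which is summable over dyadic $t$. By the Borel–Cantelli lemma, almost surely the conclusion of Theorem 1 holds for all small $t$.

Take $Z_Q=\{y:(x,y)\in E\text{ for some }x\in Q\}$. These sets are compact, and they have overlap at most $At^{c-d}$ at scale $t$. Also, $(K^\star\nu_Q)(\mathcal Y\setminus Z_Q)\le\lambda_Q$. Dividing the number of exceptions by $|\mathcal D_t|=t^{-d}$ gives the claim. ∎

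**Proof of Theorem 2.** Let $L=\omega+1$. For each $\gamma\in\{1,1/2,1/3,\dots\}$, write $\mathcal K$ as an increasing countable union of classes with entropy exponent $\eta=\gamma/(2L)$. Almost surely, the conclusion of Lemma A.3 holds for all these countably many choices. Fix such a source. We may also assume that every $U_Q$ is positive, so that its density is positive a.e.

Let $K^\star\in\mathcal K$ be thin, and let $K\in\mathcal K$ satisfy $KP_x=K^\star P_x$. Given $\zeta>0$, choose a $c$-thin set $E$ with mass at least $1-\zeta$ under $K^\star(dy|x)\,dx$. Choose $\gamma<c$, and a class in the corresponding union that contains both $K$ and $K^\star$. The measure $t^d\sum_{Q\in\mathcal D_t}\nu_Q$ has density at most $\|b\|_\infty$, so
$$t^d\sum_{Q\in\mathcal D_t}\lambda_Q\le\|b\|_\infty\zeta.$$

Take $f$ with $\|f\|_{C^\ell}\le1$, and put $h(x)=K(f|x)-K^\star(f|x)$. We have $|h|\le2$, so Lemma A.3 gives, for all small $t$,
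$$t^d\sum_{Q\in\mathcal D_t}|\nu_Q(h)|\le8\|b\|_\infty\zeta+C_1a^{-1}t+4C_1At^{c-\gamma}.$$

The left side tends to $\int|h|\,dx$ as $t\to0$. This is clear for continuous $h$. It extends to all integrable $h$ because the left side is $\|b\|_\infty$-Lipschitz in the $L^1$ norm, uniformly in $t$.

Thus $\int|h|\,dx\le8\|b\|_\infty\zeta$ for every $\zeta>0$, and $h=0$ a.e. Letting $f$ run through a countable measure-determining family proves (a).

For (b), Lemma 1(b) shows that conditions 2 and 3 are equivalent. Lemma 1(b) and part (a) show that 2 implies 1. Proposition 1 shows that 1 implies 2. ∎

For the statement about networks after Theorem 2, repeat this argument with $\sigma=at^d\exp(-\log^2t)$ and $\varepsilon=\sigma t^{\ell+1}$. The total mass is still at most $2$. Finitely many architectures with bounded weights have entropy $O(\log^2t)=o(t^{-\gamma})$ at this $\varepsilon$, and the last term of (3) is $C_1t$. The rest of the proof is unchanged.

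### C.3 Proof of Theorem 3

**Proof Idea:** When all true pairs lie in one thin set, the terms $\lambda_Q$ vanish. Most cubes are then matched to an accuracy far finer than their size. Smoothness in $x$ carries this accuracy over to the remaining cubes.

**Lemma A.4.** *Let $\|h\|_{C^k(\mathcal X)}\le1$ and $\rho\ge t^d$. If $|\nu_Q(h)|\le\tau$ for all $Q\in\mathcal D_t$ except a fraction at most $\rho$, then*
$$\|h\|_\infty\le C(d,k)\,(\tau+\rho^{k/d}).$$

*Proof.* Let $\Lambda\ge2$ be a constant to be chosen, and let $w$ be the power of two with $\Lambda\rho^{1/d}\le w<2\Lambda\rho^{1/d}$. If $w>1$, then $\rho$ is bounded below and the claim is trivial.

Otherwise, let $S$ be any dyadic cube of side $w$ in $\mathcal X$. We have $w\ge\Lambda t$. The exceptional cubes have total volume at most $\rho\le w^d/2$, so the other cubes cover at least half of $S$.

Let $q$ be a Taylor polynomial of degree less than $k$ with $|h-q|\le Cw^k$ on $S$. By the first part of (F3), on every nonexceptional cube $Q\subseteq S$,
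$$|q|\le|\nu_Q(q)|+C(t/w)\sup_S|q|\le\tau+Cw^k+C\Lambda^{-1}\sup_S|q|.$$
By the second part of (F3), $\sup_S|q|$ is at most a constant times the right side. Choosing $\Lambda=\Lambda(d,k)$ large absorbs the last term. This gives $\sup_S|h|\le C(\tau+w^k)$. ∎

**Proof of Theorem 3.** Set
$$\gamma=\frac c2,\qquad\eta=\frac{d+m}\beta,\qquad L=\omega+\frac{ck}{2d}=\frac{ck}{2d\,\vartheta}.$$
The condition on $\beta$ says exactly that $\eta L<\gamma$. By (F1), Lemma A.3 applies to $\mathcal K_0=\{K_G:G\in\mathcal G\}$. Fix a source for which its conclusion holds, and the corresponding $t_0$.

Let $G\in\mathcal G$, and put $\Delta=\|(K_G-K_{G_0})P_x\|$. Suppose $t\le t_0$ is dyadic and $\Delta\le t^L$. For $\|f\|_{C^k}\le1$, put
$$h(x)=\int\big[f(G(x,s))-f(G_0(x,s))\big]\,ds.$$
Since $\beta\ge k$, the chain rule gives $\|h\|_{C^k}\le C$.

Apply Lemma A.3 to $K_G$ and $K_{G_0}$, for which all $\lambda_Q$ vanish. Since $k\ge\ell$, we get $|\nu_Q(h)|\le Ct^{ck/(2d)}$ outside a fraction $2C_1At^{c/2}$ of the cubes. Lemma A.4 then yields
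$$\operatorname{err}_k(K_G,K_{G_0})\le Ct^{ck/(2d)}=C\,(t^L)^\vartheta.$$

If $\Delta=0$, let $t\to0$. If $\Delta$ is positive and small, take the smallest dyadic $t$ with $t^L\ge\Delta$, so that $t^L<2^L\Delta$. If $\Delta$ is too large for this $t$ to exist and satisfy $t\le t_0$, use $\operatorname{err}_k\le2$ and enlarge $C$. In all cases,
$$\operatorname{err}_k(K_G,K_{G_0})\le C\Delta^\vartheta.$$
Finally, $\Delta\le r+\|K_GP_x-P_y\|$ and $\operatorname{err}_k(K_{G_0},K^\star)\le r\le2$. This proves (5).

For (6), put
$$\Delta_n=\sup_{G\in\mathcal G}\|K_G(\widehat P_x-P_x)\|+\|\widehat P_y-P_y\|.$$
If $\|f\|_{C^\ell}\le1$ and $G\in\mathcal G$, the function $x\mapsto K_G(f|x)$ has $C^\ell$ norm at most $C$. Applying (F2) in dimensions $d$ and $D$ gives $\mathbb E\Delta_n\le Cn^{-1/2}$. Comparing $\widehat G$ with $G_0$,
$$\|K_{\widehat G}P_x-P_y\|\le\|K_{G_0}\widehat P_x-\widehat P_y\|+n^{-1/2}+\Delta_n\le r+n^{-1/2}+2\Delta_n.$$
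Inserting this into (5) and applying Jensen's inequality proves (6). ∎
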